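\documentclass[10pt,reqno]{article}

\usepackage{amsthm,amsmath,amssymb}

\newcommand{\C}{{\mathbb C}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\Dm}{\overline{\mathbb D}^{\,m}}
\newcommand{\one}{{\mathbf 1}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\numberwithin{equation}{section}

\title{An Elementary Proof of the\\ Generalized Fornasini--Marchesini Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the recurrence
\[ x_\alpha=\sum_{k=1}^m A_kx_{\alpha-e_k},\qquad \alpha\in\N^m, \]
with complex $n\times n$ coefficients, arbitrary bounded data on the coordinate faces, and convergence in Pringsheim's sense. Bourget and McMillen proved that asymptotic stability is equivalent to each of three conditions on $P(z)=z_1A_1+\cdots+z_mA_m$: that $\rho(P(z))<1$ on the unit torus, that $\rho(P(z))<1$ on the closed unit polydisk, and that $I-P(z)$ is invertible on that polydisk. We give a short proof of the full theorem that needs neither holomorphic or subharmonic functions nor any combinatorics of matrix products. Necessity comes from comparing the size of one exponential solution at $(N,\ldots,N)$ with the size of the boundary values that determine it there. A single Fourier coefficient bound gives both sufficiency and the passage from the torus to the polydisk. Together with the uniform boundedness principle, the proof also shows that the system is asymptotically stable whenever all solutions with bounded boundary data tend to zero along the main diagonal.
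\end{abstract}

\medskip
\noindent\textbf{Keywords:} Fornasini--Marchesini systems; Asymptotic stability; Attractivity; Exponential solutions.

\section{Introduction}

Linear recurrences in several indices are a basic model in multidimensional filtering and control. For two indices, their state-space and stability theory goes back to Fornasini and Marchesini (FM) \cite{FoMa78,FoMa80}, who prescribed data along a diagonal line and characterized stability by the nonvanishing of $\det(I-z_1A_1-z_2A_2)$ on the closed bidisk. When data are prescribed on the axes, the answer depends on the conventions. For data that vanish at infinity, with convergence as the sum of the indices grows, the determinant condition is sufficient for asymptotic stability but not necessary \cite{Ba18}.

This paper concerns the setting of Bourget and McMillen \cite{BM2D,BMmD}. Given $A_1,\ldots,A_m\in\mathcal M_n(\C)$, one solves
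\[ x_\alpha=\sum_{k=1}^m A_kx_{\alpha-e_k},\qquad \alpha\in\N^m, \]
with arbitrary bounded data on the coordinate faces, and asks for decay as $\min_k\alpha_k\to\infty$. Put $P(z)=\sum_kz_kA_k$. Their generalized FM theorem \cite[Theorem~4.1]{BMmD}, obtained for $m=2$ in \cite{BM2D}, says that the system is asymptotically stable exactly when
\[ \rho(P(z))<1\qquad\text{whenever }|z_1|=\cdots=|z_m|=1. \]
It also says that one may equivalently require this inequality, or the invertibility of $I-P(z)$, on the whole closed polydisk. We reprove all of these equivalences, with no added hypothesis, in Theorem~\ref{main}.

\medskip
\noindent\textbf{Earlier proofs.}
The proof in \cite{BMmD} has four main parts. An induction expresses the solution through sums of words in the $A_k$. This formula is applied to impulse data, and combined with a recursion for the word sums and a counting argument, to show that Lyapunov stability allows only polynomial growth of the powers of $P(z)$ on the torus. Vesentini's theorem on the subharmonicity of the spectral radius then carries the spectral condition to the polydisk. Finally, $(I-P(z))^{-1}$ is expanded on a larger polydisk to estimate the word sums.

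For $m=2$, the later paper \cite[Lemma~5.2 and Theorem~5.3]{BMbc} replaces Vesentini's theorem by a contour integral for the powers of $P(z)$ and the maximum modulus principle. It retains the solution formula and the larger bidisk, and it quotes the necessity of the spectral condition from the earlier work.

\medskip
\noindent\textbf{The present proof.}
The main simplification is in the necessity part. An eigenvalue $\lambda$ of $P(z)$, with $z$ on the torus and $|\lambda|\geq1$, gives a solution of size $|\lambda|^{|\alpha|}$. Its boundary values are unbounded if $|\lambda|>1$, but only those in the cube $[0,N]^m$ affect the point $(N,\ldots,N)$. Because a boundary point has a zero coordinate, these values have size at most $|\lambda|^{(m-1)N}$, while the value they produce has size $|\lambda|^{mN}$. The system therefore amplifies bounded data by a factor of at least $|\lambda|^N$. No solution formula is involved.

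For the other implications we stay on the torus. The coefficients of the polynomial $P(z)^j$ are bounded by its maximum there, and the spectral condition makes this maximum exponentially small in $j$. That one estimate yields both asymptotic stability and the polydisk condition, so no maximum principle and no larger polydisk are needed.

Several ingredients are borrowed. Exponential modes and finite domains of dependence are classical tools for difference schemes, associated with von Neumann and with Courant, Friedrichs and Lewy; see \cite{RiMo67}. For FM systems with $m=2$, truncation of boundary data is used in \cite[Proposition~2.2 and Lemma~4.1]{BMbc}, a uniform bound on $P(z)^j$ in \cite[Lemma~5.2]{BMbc}, and Fourier coefficients of powers of a transfer function in \cite[Theorem~4.2]{BMbc}. Controlling the coefficients of powers of a polynomial through its supremum is also the idea of Newman's proof of Wiener's $1/f$ theorem \cite{Ne75}. Lemma~\ref{tail} is a shortened form of the generating-function computation in \cite[Proposition~3.1]{BM2D}. Our contribution is the diagonal comparison, which to our knowledge has not been used for this theorem, and the reduction of the rest to one estimate.

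\medskip
\noindent\textbf{Attractivity along the diagonal.}
The question whether attractivity implies Lyapunov stability was answered affirmatively for $m=2$ in \cite{BM2D}, raised for general $m$ in \cite{BMmD}, and settled in \cite{BMatt}. The last proof uses the generalized FM theorem, induction on $m$, Baire's theorem and estimates on coordinate slabs. Here the implication takes a few lines and holds under a weaker hypothesis: it suffices that every solution with bounded boundary data tend to zero along the points $(N,\ldots,N)$ (Corollary~\ref{diagonal}).

\medskip
\noindent\textbf{Organization.}
Section~2 fixes the setting. Section~3 contains the two lemmas used for sufficiency. The theorem and its corollary are proved in Section~4, and Section~5 gives closing comments.

\section{Definitions and notation}

Let $m,n\geq1$, $\N=\{1,2,\ldots\}$ and $\N_0=\N\cup\{0\}$. The unit circle is $\T$ and the closed unit disk is $\overline{\mathbb D}$. The coordinate vectors of $\mathbb Z^m$ are $e_1,\ldots,e_m$, and $\one=(1,\ldots,1)$. For $\alpha\in\N_0^m$ we write
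\[ |\alpha|=\sum_k\alpha_k,\qquad \min\alpha=\min_k\alpha_k,\qquad z^\alpha=\prod_kz_k^{\alpha_k}, \]
and $z^{-\alpha}=1/z^\alpha$ when $z\in\T^m$.

Fix any norm on $\C^n$ and give $\mathcal M_n(\C)$ the induced norm. About the spectral radius $\rho$ we use only that $\rho(A)^j\leq\|A^j\|$, and that $A^j\to0$ if $\rho(A)<1$.

For $A_1,\ldots,A_m\in\mathcal M_n(\C)$, the system $\mathcal S(A_1,\ldots,A_m)$ is the recurrence
\begin{equation}\label{rec}
x_\alpha=\sum_{k=1}^mA_kx_{\alpha-e_k},\qquad\alpha\in\N^m,
\end{equation}
for vectors $x_\alpha\in\C^n$, and its pencil is $P(z)=\sum_{k=1}^mz_kA_k$. A solution is determined, uniquely and linearly, by its boundary data, which are its values on
\[ \mathcal H=\{\beta\in\N_0^m:\ \beta_k=0\text{ for exactly one }k\}. \]
We put $\|x\|_{\mathcal H}=\sup_{\beta\in\mathcal H}\|x_\beta\|$. The following notions are those of \cite{BMmD}.

\begin{defn}
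We call $\mathcal S(A_1,\ldots,A_m)$
\begin{enumerate}
\item[(a)] \emph{Lyapunov stable} if to each $\varepsilon>0$ there corresponds $\delta>0$ such that $\|x\|_{\mathcal H}<\delta$ implies $\|x_\alpha\|<\varepsilon$ for all $\alpha\in\N^m$;
\item[(b)] \emph{attractive} if, for some $\delta>0$, $\|x\|_{\mathcal H}<\delta$ implies $x_\alpha\to0$ as $\min\alpha\to\infty$ (Pringsheim convergence);
\item[(c)] \emph{asymptotically stable} if both (a) and (b) hold.
\end{enumerate}
\end{defn}

By scaling, Lyapunov stability amounts to the existence of a constant $K$ such that
\begin{equation}\label{K}
\|x_\alpha\|\leq K\|x\|_{\mathcal H}\qquad(\alpha\in\N^m)
\end{equation}
for all solutions with bounded boundary data. Likewise, attractivity means that all such solutions tend to zero as $\min\alpha\to\infty$.

\section{Preliminary results}

The polynomial $P(z)^j$ is homogeneous of degree $j$. We name its coefficients, and the tails of the sum of their norms, by
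\[ P(z)^j=\sum_{|\beta|=j}W_\beta z^\beta,\qquad \tau_N=\sum_{|\beta|\geq N}\|W_\beta\|\qquad(j,N\in\N_0), \]
where $\beta$ runs through $\N_0^m$. The first lemma shows that the torus condition makes the tails small.

\begin{lem}\label{sum}
If $\rho(P(z))<1$ for all $z\in\T^m$, then $\tau_0<\infty$, and hence $\tau_N\to0$.
\end{lem}

\begin{proof}
The sets $\{z\in\T^m:\|P(z)^{2^i}\|<1\}$ are open in $\T^m$, increase with $i$, and cover $\T^m$. By compactness one of them is the whole torus. So there are $q\in\N$ and $\theta\in(0,1)$ with $\|P(z)^q\|\leq\theta^q$ on $\T^m$. Dividing $j$ by $q$ with remainder, we get
\[ \|P(z)^j\|\leq C\theta^j\quad(z\in\T^m,\ j\in\N_0),\qquad C=\max_{0\leq r<q}\ \max_{z\in\T^m}\theta^{-r}\|P(z)^r\|. \]
The monomials are orthonormal on $\T^m$, so $W_\beta$ is the average of $z^{-\beta}P(z)^{|\beta|}$ over $\T^m$. Thus $\|W_\beta\|\leq C\theta^{|\beta|}$, and $\tau_0\leq C(1-\theta)^{-m}$.
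\end{proof}

The second lemma shows that the tails control the solution.

\begin{lem}\label{tail}
Suppose that $\tau_0<\infty$, and let $a=\sum_k\|A_k\|$. Every solution with bounded boundary data satisfies
\[ \|x_\alpha\|\leq a\,\tau_N\,\|x\|_{\mathcal H}\qquad\text{whenever }\min\alpha>N\geq0. \]
\end{lem}

\begin{proof}
Consider the formal power series $X=\sum_{\alpha\in\N^m}x_\alpha z^\alpha$, which omits the boundary values. By \eqref{rec},
\[ (I-P)X=\sum_{\gamma\in\N^m}f_\gamma z^\gamma,\qquad f_\gamma=\sum_{k:\,\gamma_k=1}A_kx_{\gamma-e_k}. \]
Each $\gamma-e_k$ in the last sum lies in $\mathcal H$, so $\|f_\gamma\|\leq a\|x\|_{\mathcal H}$. Multiplying on the left by the formal inverse $\sum_jP^j=\sum_\beta W_\beta z^\beta$ of $I-P$ gives
\[ x_\alpha=\sum_{\beta+\gamma=\alpha}W_\beta f_\gamma. \]
In a nonzero term some $\gamma_k$ equals $1$, and then $|\beta|\geq\beta_k=\alpha_k-1\geq N$. The triangle inequality finishes the proof.
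\end{proof}

\section{The generalized Fornasini--Marchesini theorem}

We can now prove \cite[Theorem~4.1]{BMmD}.

\begin{theo}[Bourget--McMillen]\label{main}
For any $A_1,\ldots,A_m\in\mathcal M_n(\C)$, these four statements are equivalent:
\begin{enumerate}
\item[(a)] $\mathcal S(A_1,\ldots,A_m)$ is asymptotically stable;
\item[(b)] $\rho(P(z))<1$ for all $z\in\T^m$;
\item[(c)] $\rho(P(z))<1$ for all $z\in\Dm$;
\item[(d)] $\det(I-P(z))\neq0$ for all $z\in\Dm$.
\end{enumerate}
\end{theo}

\begin{proof}
$[(a)\Rightarrow(b)]$. Suppose that $P(z)v=\lambda v$ with $z\in\T^m$, $\|v\|=1$ and $|\lambda|\geq1$. The array
\[ x_\alpha=\lambda^{|\alpha|}z^{-\alpha}v \]
solves \eqref{rec}, because
\[ \sum_{k=1}^mA_kx_{\alpha-e_k}=\lambda^{|\alpha|-1}z^{-\alpha}P(z)v=x_\alpha. \]
Fix $N\in\N$ and replace the boundary data outside the cube $[0,N]^m$ by zero. This does not change $x_{N\one}$, since at points of $\{1,\ldots,N\}^m$ the recurrence refers only to points of the cube. A boundary point $\beta$ in the cube has a zero coordinate, so $|\beta|\leq(m-1)N$. Applying \eqref{K} to the truncated data at $\alpha=N\one$, we find
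\begin{equation}\label{gain}
|\lambda|^{mN}\leq K|\lambda|^{(m-1)N}.
\end{equation}
As $N$ is arbitrary, $|\lambda|=1$. But then the original array has norm $1$ at every point. Its boundary data are bounded and $x_{N\one}\not\to0$, contrary to attractivity.

\medskip
\noindent$[(b)\Rightarrow(a)]$. By Lemma~\ref{sum}, $\tau_0<\infty$ and $\tau_N\to0$. Lemma~\ref{tail} gives Lyapunov stability on taking $N=0$, and attractivity on letting $N\to\infty$.

\medskip
\noindent$[(b)\Rightarrow(c)]$. For $z\in\Dm$ we have $|z^\beta|\leq1$, so $\rho(P(z))^N\leq\|P(z)^N\|\leq\tau_N$. This tends to zero by Lemma~\ref{sum}.

\medskip
\noindent$[(c)\Rightarrow(d)]$. If $\rho(P(z))<1$, then $1$ is not an eigenvalue of $P(z)$.

\medskip
\noindent$[(d)\Rightarrow(b)]$. If $z\in\T^m$ and $P(z)$ has an eigenvalue $\lambda$ with $|\lambda|\geq1$, then $z/\lambda\in\Dm$ and $I-P(z/\lambda)=I-\lambda^{-1}P(z)$ is singular.
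\end{proof}

The first implication looked at solutions only on the main diagonal. This gives the following strengthening of \cite[Theorem~2]{BMatt}. We use the uniform boundedness principle: a pointwise bounded family of bounded linear maps from a Banach space to a normed space is bounded in norm. It is applied in a similar way, for data vanishing at infinity, in \cite[Proposition~2.3]{BMbc}.

\begin{cor}\label{diagonal}
If $x_{N\one}\to0$ as $N\to\infty$ for every solution with bounded boundary data, then $\mathcal S(A_1,\ldots,A_m)$ is asymptotically stable. In particular, attractivity implies Lyapunov stability.
\end{cor}

\begin{proof}
Let $T_N:\ell^\infty(\mathcal H;\C^n)\to\C^n$ send the boundary data to $x_{N\one}$. Each $T_N$ is a linear function of finitely many boundary values, so it is bounded. By hypothesis $T_N\to0$ pointwise, and therefore $K=\sup_N\|T_N\|$ is finite. Thus \eqref{K} holds at the points $N\one$. This and convergence along the diagonal are all that the proof of $(a)\Rightarrow(b)$ used. Hence (b) holds, and so does (a).
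\end{proof}

\begin{rem}
The comparison behind \eqref{gain} also makes the instability criterion of \cite[Corollary~3.3]{BMmD} quantitative. If $r=\rho(P(z))>1$ for some $z\in\T^m$, the truncated data show that
\[ \|T_N\|\geq r^N\qquad\text{for every }N\in\N. \]
Equality holds for $A_1=rI$ and $A_2=\cdots=A_m=0$, where $x_{N\one}=r^Nx_{(0,N,\ldots,N)}$.
\end{rem}

\section{Conclusion}

For matrix coefficients, bounded boundary data and Pringsheim convergence, the generalized FM theorem can be proved in much the same way as the criterion $\rho(A)<1$ for $x_j=Ax_{j-1}$: an eigenvector gives necessity and a geometric series gives sufficiency. The extra indices are handled by truncating to a cube in the first case and by averaging over the torus in the second.

The argument does not decide Lyapunov stability when $\max_{z\in\T^m}\rho(P(z))=1$. In that regime the exponential solutions with $|\lambda|=1$ rule out attractivity but show no amplification, and finer methods are required; see \cite{BMwie} for the case $m=n=2$.

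\begin{thebibliography}{99}

\bibitem{Ba18}
O.~Bachelier, T.~Cluzeau, R.~David, F.~J.~Silva, N.~Yeganefar, et al.,
Structural stability, asymptotic stability, and exponential stability for linear multidimensional discrete systems: the good, the bad, and the ugly,
\emph{Internat. J. Control} (2018), doi:10.1080/00207179.2017.1390258.

\bibitem{BM2D}
A.~Bourget and T.~McMillen,
Stability of doubly indexed discrete linear systems,
arXiv:2610.36173 (2026).

\bibitem{BMmD}
A.~Bourget and T.~McMillen,
Stability of multidimensional linear discrete systems,
arXiv:2610.34802 (2026).

\bibitem{BMatt}
A.~Bourget and T.~McMillen,
Attractivity implies Lyapunov stability for multidimensional Fornasini--Marchesini systems,
arXiv:2611.09750 (2026).

\bibitem{BMwie}
A.~Bourget and T.~McMillen,
Lyapunov stability of Fornasini--Marchesini systems: Wiener-algebra methods and a complete $2\times2$ classification,
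arXiv:2612.03115 (2026).

\bibitem{BMbc}
A.~Bourget and T.~McMillen,
Boundary conditions, structural stability, and attractivity of Fornasini--Marchesini systems,
arXiv:2612.09267 (2026).

\bibitem{FoMa78}
E.~Fornasini and G.~Marchesini,
Doubly-indexed dynamical systems: state-space models and structural properties,
\emph{Math. Systems Theory} \textbf{12} (1978), 59--72.

\bibitem{FoMa80}
E.~Fornasini and G.~Marchesini,
Stability analysis of 2-D systems,
\emph{IEEE Trans. Circuits Syst.} \textbf{27} (1980), 1210--1217.

\bibitem{Ne75}
D.~J.~Newman,
A simple proof of Wiener's $1/f$ theorem,
\emph{Proc. Amer. Math. Soc.} \textbf{48} (1975), 264--265.

\bibitem{RiMo67}
R.~D.~Richtmyer and K.~W.~Morton,
\emph{Difference Methods for Initial-Value Problems}, 2nd ed.,
Interscience, New York, 1967.

\end{thebibliography}

\end{document}
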